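# Dimension-Free Simultaneous Bounds for the Order Statistics of Nonnegatively Correlated Gaussian Vectors, with Applications to Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^p$ be a centered Gaussian vector with unit variances and nonnegative correlations, and let $\alpha<1/2$. The probability that at least one order statistic of $X$ exceeds its own $1-\alpha$ quantile is shown to be at most $C\alpha(\mathrm E\|X\|_\infty+\sqrt{\log(1/\alpha)})^7$. This fails when negative correlations are allowed: the level $\alpha$ needed to keep the probability small is then $p^{-1/2}$ in the worst case, up to logarithms. The bound is applied to one-sided tests on unit variance Gaussian data whose true null statistics are nonnegatively correlated. There, the Romano–Wolf bootstrap procedure controls the false discovery proportion after a polylogarithmic reduction of its nominal level, provided the sample size exceeds a power of $\log p$.

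## Introduction

Let $X\sim\mathsf N(0,\Sigma)$ take values in $\mathbb R^p$ and have unit variances. Write $k\text{-max}(X)$ for its $k$-th largest component. For $\alpha\in(0,1/2)$ set
$$c_k=c_k(\alpha)=\inf\{y:\mathrm P(k\text{-max}(X)>y)\le\alpha\},\qquad \lambda=2+\mathrm E\|X\|_\infty+\sqrt{2\log(1/\alpha)}.$$
The letter $C$ denotes absolute constants, which may change between appearances.

**THEOREM 1.** *If all entries of $\Sigma$ are nonnegative, then*
$$\mathrm P\big(k\text{-max}(X)>c_k\text{ for some }1\le k\le p\big)\le C\alpha\lambda^7 .$$

Each of the $p$ events has probability $\alpha$, so the union bound gives $p\alpha$. Theorem 1 replaces $p$ by a dimension-free factor, which never exceeds $C\log^{7/2}(p/\alpha)$. Earlier work, two companion theorems and the main ideas are described first. The proofs follow, and then the consequences for multiple testing.

For a single rank, Kozbur (2021) proved that $k\text{-max}(X)$ has density at most $2k(1+\mathrm E\|X\|_\infty)$ under arbitrary correlation. This extended bounds for the maximum due to Nazarov (2003) and Chernozhukov, Chetverikov and Kato (2015). Later work on a single rank includes bootstrap approximations (Ding et al., 2025; Song and Feng, 2026) and surface area bounds (Qin et al., 2026). Kozbur was motivated by the $k$-familywise error rate, and noted that procedures for the false discovery proportion are built from it. Those procedures choose $k$ from the data, which calls for a bound covering all ranks at once.

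For independent components, Theorem 1 concerns the null distribution of the exact statistic of Berk and Jones (1979). The critical level $\alpha$ is then of order $1/(\log p\,\log\log p)$, a phenomenon going back to Darling and Erdős (1956); see Moscovich, Nadler and Spiegelman (2016). Under dependence, the same probability is the joint error rate of the balanced template of Blanchard, Neuvial and Roquain (2020), which is calibrated numerically. I know of no earlier polylogarithmic bound valid for all nonnegative correlation matrices.

The sign condition cannot be dropped, and without it the answer is polynomial in $p$.

**THEOREM 2.** *(i) For every correlation matrix, the probability in Theorem 1 is at most $C\alpha\sqrt p\,\log^{3/2}(p/\alpha)$.*

*(ii) For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Whenever $C_\eta/\sqrt p\le\alpha<1/2$, that probability is at least $1-\eta$ for some correlation matrix whose entries are all at least $-\eta$.*

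A dimension-free bound does survive under arbitrary correlation if the ranks are geometrically spaced.

**THEOREM 3.** *Let $\varepsilon\in(0,1]$, and let $k_1<k_2<\cdots$ be ranks with $k_{i+1}\ge(1+\varepsilon)k_i$. For every correlation matrix,*
$$\mathrm P\big(k_i\text{-max}(X)>c_{k_i}\text{ for some }i\big)\le C\alpha\lambda^2/\varepsilon .$$

A factor $\lambda^2$ is necessary in both Theorem 1 and Theorem 3. Take independent standard Gaussians $Z_1,\dots,Z_m$, and let $X$ contain $2^{m-i}$ copies of $Z_i$. For $k=2^{m-i}$, $k\text{-max}(X)=\max(Z_1,\dots,Z_i)$. None of these order statistics exceeds its quantile exactly when $\Phi(Z_i)\le(1-\alpha)^{1/i}$ for every $i$. Some exceedance therefore occurs with probability $1-(1-\alpha)^{1+1/2+\dots+1/m}$. For $m\ge1/\alpha$ this is of order $\min(1,\alpha\lambda^2)$.

To describe the proof of Theorem 1, write $X_j=\langle u_j,g\rangle$, where the $u_j$ are unit vectors and $g$ is standard Gaussian in $\mathbb R^p$. Put
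$$N(y,x)=\#\{j:\langle u_j,x\rangle>y\},\qquad N(y)=N(y,g),$$
so that $k\text{-max}(X)>y$ exactly when $N(y)\ge k$. The range of the $c_k$ is cut into windows of length of order $\lambda^{-6}$, and all ranks in one window are shown to cost $C\alpha$ together. A density bound alone cannot show this, because a window may be many standard deviations of $k\text{-max}(X)$ wide.

The components near a window are instead split in two. Some can be moved across the window together by a short translation of $g$. The others are so weakly dependent that their counts are nearly deterministic. The resulting errors are absorbed by an anticoncentration bound for $N(y)$, on a scale adapted to $\Sigma$.

Let $\phi$ be the standard Gaussian density, and set
$$\kappa=\phi(4)/4,\qquad M=2/\kappa^2,\qquad R=M\lambda^3,\qquad \delta=1/(4R^2).$$
Fix a window $(y_0,y_0+\delta]$ with $|y_0|\le\lambda$. For $x\in\mathbb R^p$ and $\Delta>0$, let $J(x)=\{j:|\langle u_j,x\rangle-y_0|\le1/\lambda\}$, and let $v=v_\Delta(x)$ be the unique minimizer of
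$$\sum_{j\in J(x)}(1-\langle u_j,v\rangle)_+^2+\Delta|v|^2 .$$
For $1\le j\le p$ define
$$a_j=\langle u_j,v\rangle,\qquad \theta_j=(1-a_j)_+\,1\{j\in J(x)\}.$$
These quantities depend on $x$ only through $J(x)$. The components with $a_j\ge1/2$ are the ones to be translated. The objective is that of a soft-margin classifier (Cortes and Vapnik, 1995), and the split resembles the separation of large and small weights of a linear threshold function (Servedio, 2007).

Call $\Delta$ *rich* if $\mathrm P(|v_\Delta(g)|\ge R)\ge\alpha$, and *poor* otherwise. The next three lemmas assume that $\Sigma$ has nonnegative entries.

**LEMMA 1.** *Fix $x$ and $\Delta$.*

*(i) For all $j$, $a_j\ge0$ and $0\le\theta_j\le1$. For every $h\in\mathbb R^p$,*
$$\sum_j\theta_ju_j=\Delta v,\qquad \sum_j\theta_ja_j=\Delta|v|^2,\qquad \sum_j\theta_j|\langle u_j,h\rangle|\le\Delta|v||h|.$$

*(ii) For each $j$ with $\theta_j>0$, let $f_j$ be a $[0,1]$-valued function of $X_j$ with mean at most $q$. Put $Y=\sum_j\theta_jf_j$. Then, for $z>0$ and any positive $S\ge q|v|^2$,*
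$$\mathrm P(Y<\mathrm EY-z\Delta)\le e^{-z^2/(4S)},\qquad \mathrm P(Y>\mathrm EY+z\Delta)\le e^{S-z}.$$

**LEMMA 2.** *If $\Delta$ is rich, then for every $y$ in the window and every real $k$,*
$$\mathrm P(N(y)\ge k-100\lambda^2\Delta)\le4\,\mathrm P(N(y)\ge k)+3\alpha .$$

**LEMMA 3.** *If $\Delta$ is poor, there is a nonrandom function $D$ on the window with two properties.*

*(i) With probability at least $1-4\alpha$, $N(y_0)-N(y)\ge D(y)-40\lambda^2\Delta$ for all $y$ in the window.*

*(ii) For every $y$ in the window and every real $k$,*
$$\mathrm P(N(y_0)\ge k+D(y)+10\lambda^2\Delta)\le4\,\mathrm P(N(y)\ge k)+7\alpha .$$

The proofs use the inequality $e^{-\lambda^2/2}\le\alpha$ and three known facts. Below, $\xi$ and $\xi'$ are independent standard Gaussian vectors in $\mathbb R^p$.

**(F1)** An $L$-Lipschitz function $F$ satisfies $\mathrm{var}\,F(g)\le L^2$ and $\mathrm P(F(g)-\mathrm EF(g)>Lt)\le e^{-t^2/2}$. In particular $\mathrm P(\|X\|_\infty>\lambda-2)\le\alpha$, so $|c_k|\le\lambda-2$. By Gaussian isoperimetry, $\mathrm P(g\in A)\ge\alpha$ implies $\mathrm P(\mathrm{dist}(g,A)<2\lambda)\ge1-\alpha$. See Boucheron, Lugosi and Massart (2013).

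**(F2)** If $g=\sqrt{1-s^2}\,\xi+s\xi'$ and $h=h(\xi)$ satisfies $|h|\le s/\lambda$, then for Borel sets $A$,
$$\mathrm P(g+h\in A)\le4\,\mathrm P(g\in A)+\alpha.$$
Indeed, given $\xi$, the log likelihood ratio evaluated at $g+h$ is $\langle h,\xi'\rangle/s+|h|^2/(2s^2)$. It exceeds $9/8$ with probability at most $\alpha$.

**(F3)** (Chen, Dafnis and Paouris, 2015, Theorem 1.) Let $G_1,\dots,G_m$ be jointly Gaussian vectors, each standard Gaussian. Suppose their joint covariance is at most $\mathrm{diag}(d_1\mathrm{Id},\dots,d_m\mathrm{Id})$ in the semidefinite order. Then nonnegative measurable functions $F_i$ satisfy
$$\mathrm E\prod_iF_i(G_i)\le\prod_i\big(\mathrm EF_i(G_i)^{d_i}\big)^{1/d_i}.$$

## Proof of Lemma 1

The first order condition for $v$ is $\sum_j\theta_ju_j=\Delta v$. Hence $\Delta a_j=\sum_l\Sigma_{jl}\theta_l\ge0$, which gives $\theta_j\le1$. Taking the inner product with $v$ gives the second identity. Since $\Sigma_{jl}\ge0$, every choice of signs satisfies $|\sum_j\pm\theta_ju_j|\le|\sum_j\theta_ju_j|$. This gives the last claim of (i).

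For (ii), discard the indices with $\theta_j=0$. Those remaining have $0<a_j<1$. Put $d_j=\Delta a_j/\theta_j$. For real numbers $b_j$, the inequality $2b_jb_l\le b_j^2\theta_l/\theta_j+b_l^2\theta_j/\theta_l$ gives
$$\sum_{j,l}\Sigma_{jl}b_jb_l\le\sum_jd_jb_j^2,$$
so (F3) applies. Since $e^w\le1+w+w^2$ for $w\le1$, every $t\in(-\infty,1]$ satisfies
$$\log\mathrm Ee^{tY/\Delta}\le\sum_j\frac{\log\mathrm Ee^{ta_jf_j}}{d_j}\le\sum_j\frac{\theta_j}{\Delta}(t+t^2a_j)\,\mathrm Ef_j\le\frac{t\,\mathrm EY}{\Delta}+t^2S .$$
Apply Markov's inequality with $t=-z/(2S)$ and with $t=1$. ∎

## Proof of Lemma 2

Write $g=\sqrt{1-s^2}\,\xi+s\xi'$ with $s=1/\lambda$. By richness and (F1), with probability at least $1-\alpha$ there is a point $x$ with $|x-\xi|<2\lambda$ and $|v_\Delta(x)|\ge R$. Choose $x$ so that $J(x)$ comes first in a fixed ordering of the subsets of $\{1,\dots,p\}$. The associated $v,a_j,\theta_j$ are then measurable functions of $\xi$. Put
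$$\tau=\frac1{\lambda|v|},\qquad h=s\tau v,$$
and put $h=0$ if no such $x$ exists. In either case $|h|\le s/\lambda$.

Condition on a value of $\xi$ for which $x$ exists. Translation by $h$ raises $X_j$ by $s\tau a_j\ge0$. Therefore
$$N(y,g+h)\ge N(y,g)+Y,\qquad Y=\sum_j\theta_j1\{y-s\tau a_j<X_j\le y\}.$$
Each $X_j$ has conditional standard deviation $s$, so the indicators with $\theta_j>0$ have conditional mean at most $\tau$.

Call an index with $\theta_j>0$ good if $|\langle u_j,\xi-x\rangle|\le s$. For a good index, the conditional mean of $X_j$ is within $2s+s^2|y_0|\le3s$ of $y_0$. The interval in its indicator lies within $s$ of $y_0$. That indicator thus has conditional mean at least $\phi(4)\tau a_j$. By Lemma 1(i), the other indices satisfy
$$\sum_{j\text{ not good}}\theta_ja_j\le\frac1s\sum_j\theta_j|\langle u_j,\xi-x\rangle|\le2\lambda^2\Delta|v|\le\tfrac12\Delta|v|^2 .$$
Because $\sum_j\theta_ja_j=\Delta|v|^2$, it follows that
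$$\mathrm E[Y\mid\xi]\ge\tfrac12\phi(4)\tau\Delta|v|^2=2\kappa\Delta|v|/\lambda .$$

Apply Lemma 1(ii) to the variables $\langle u_j,\xi'\rangle$, with $S=|v|/\lambda$ and $z=\kappa|v|/\lambda$. Except with conditional probability $e^{-\kappa^2|v|/(4\lambda)}\le e^{-\lambda^2/2}\le\alpha$,
$$Y\ge\kappa\Delta|v|/\lambda\ge\kappa M\lambda^2\Delta\ge100\lambda^2\Delta .$$
Hence $\mathrm P(N(y)\ge k-100\lambda^2\Delta)\le\mathrm P(N(y,g+h)\ge k)+2\alpha$, and (F2) completes the proof. ∎

## Proof of Lemma 3

Now write $g=\sqrt{1-s^2}\,\xi+s\xi'$ with $s=1/(4\lambda^2)$, and let $v,a_j,\theta_j$ be those associated with $\xi$. The set $A=\{x:|v_\Delta(x)|<R\}$ has probability greater than $1-\alpha$.

Let $\chi:\mathbb R\to[0,1]$ be a $4\lambda$-Lipschitz function that equals $1$ within $3/(4\lambda)$ of $y_0$ and vanishes beyond distance $1/\lambda$. Put $\chi_j=\chi(\langle u_j,\xi\rangle)$. For a subinterval $B$ of the window, define
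$$Y(B)=\sum_j\theta_j\chi_j1\{X_j\in B\},\qquad m_B(\xi)=\mathrm E[Y(B)\mid\xi],\qquad D(B)=\mathrm E[Y(B)\mid\xi\in A].$$
The set function $D$ extends to a finite measure without atoms. Set $D(y)=D((y_0,y])$.

*Concentration of $m_B$.* Let $B$ have length $\ell\delta$, and put $q=\ell\delta/s=\ell\lambda^2/R^2$. Then $m_B(\xi)=\sum_j\theta_j\omega(\langle u_j,\xi\rangle)$, where
$$\omega(r)=\chi(r)\,\mathrm P(\sqrt{1-s^2}\,r+sZ\in B),\qquad Z\sim\mathsf N(0,1).$$
The function $\omega$ takes values in $[0,q]$. Its Lipschitz constant is at most $2q/s\le\ell\lambda/R$, because $R\ge8\lambda^3$.

Take $x,\tilde x\in A$, with associated quantities $v,a_j,\theta_j$ and $\tilde v,\tilde a_j,\tilde\theta_j$. By Lemma 1(i),
$$m_B(x)\le\sum_j\theta_j\omega(\langle u_j,\tilde x\rangle)+\ell\lambda\Delta|x-\tilde x| .$$
Only indices in $J(\tilde x)$ contribute to this sum. For them, $\theta_j-\tilde\theta_j\le\theta_j(1-\tilde\theta_j)\le\theta_j\tilde a_j$. Moreover $\sum_j\theta_j\tilde a_j=\Delta\langle v,\tilde v\rangle\le\Delta R^2$. Consequently
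$$m_B(x)\le m_B(\tilde x)+\ell\lambda^2\Delta+\ell\lambda\Delta|x-\tilde x| .$$

The function $F(x)=\inf_{\tilde x\in A}\{m_B(\tilde x)+\ell\lambda\Delta|x-\tilde x|\}$ is $\ell\lambda\Delta$-Lipschitz on $\mathbb R^p$. By the last display, $0\le m_B-F\le\ell\lambda^2\Delta$ on $A$. Since $A$ has probability above $1/2$, the variance bound in (F1) gives
$$|\mathrm E[F(\xi)\mid\xi\in A]-\mathrm EF(\xi)|\le\sqrt2\,\ell\lambda\Delta.$$
The tail bound in (F1) now shows that, for $t\ge\lambda$ and either sign,
$$\mathrm P\big(\xi\in A,\ \pm(m_B(\xi)-D(B))>3\ell\lambda t\Delta\big)\le e^{-t^2/2}.\tag{1}$$

*Proof of (i).* Given $\xi\in A$, Lemma 1(ii) applies to $Y(B)$ with $S=\ell\lambda^2$. Take $z=2\sqrt\ell\,\lambda t$ and combine with (1) to obtain
$$\mathrm P\big(\xi\in A,\ Y(B)<D(B)-5\sqrt\ell\,\lambda t\Delta\big)\le2e^{-t^2/2}.$$
For every $i\ge0$, use this with $t=\lambda+i$ for each of the $2^i$ dyadic subintervals with $\ell=2^{-i}$. Including the event $\xi\notin A$, the total exceptional probability is at most $\alpha+2\alpha\sum_i(2e^{-2})^i\le4\alpha$.

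Apart from at most one point, each $(y_0,y]$ is a disjoint union of dyadic subintervals with at most one of each length. Outside the exceptional event, all $y$ in the window therefore satisfy
$$N(y_0)-N(y)\ge Y((y_0,y])\ge D(y)-5\lambda\Delta\sum_{i\ge0}2^{-i/2}(\lambda+i)\ge D(y)-40\lambda^2\Delta .$$

*Proof of (ii).* Fix $B=(y_0,y]$. Put $h=2\delta v$ if $\xi\in A$, and $h=0$ otherwise. Then $|h|\le1/(2R)\le s/\lambda$. Suppose $\xi\in A$. Translation by $h$ lowers no component, and it raises those with $a_j\ge1/2$ by at least $\delta$. Thus
$$N(y,g+h)\ge N(y_0,g)-\#\{j:X_j\in B,\ a_j<1/2\}.\tag{2}$$

Except with probability $2\alpha$, all $|\langle u_j,\xi\rangle|$ and $|\langle u_j,\xi'\rangle|$ are at most $\lambda$. In that case $|X_j-\langle u_j,\xi\rangle|\le2s\lambda=1/(2\lambda)$ for all $j$. Every index counted in (2) then has $\chi_j=1$ and $\theta_j=1-a_j>1/2$, so that $1\le\theta_j+2\theta_ja_j$. The count in (2) is therefore at most $Y(B)+2Y'$, where
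$$Y'=\sum_j\theta_ja_j\chi_j1\{X_j\in B\},\qquad \mathrm E[Y'\mid\xi]\le q\Delta|v|^2\le\lambda^2\Delta .$$

Apply the upper tail bound of Lemma 1(ii) to both $Y(B)$ and $Y'$, with $S=\lambda^2$ and $z=3\lambda^2/2$. Apply also (1) with $t=\lambda$. Except with further probability $3\alpha$, these give $Y(B)+2Y'\le D(y)+10\lambda^2\Delta$. Altogether,
$$N(y,g+h)\ge N(y_0,g)-D(y)-10\lambda^2\Delta$$
with probability at least $1-6\alpha$. Now apply (F2). ∎

## Proof of Theorem 1

Fix a window. The value $\Delta=p$ is poor, since Lemma 1(i) then gives $|v|\le1$. Starting from this value, halve $\Delta$ as long as $50\lambda^2\Delta\ge1$ and $\Delta/2$ is poor. The process ends at a poor $\Delta$ for which either $\Delta/2$ is rich or $50\lambda^2\Delta<1$.

Let $k$ be any rank with $c_k$ in the window. Then
$$\mathrm P(N(c_k)\ge k-50\lambda^2\Delta)\le7\alpha .$$
In the first case this is Lemma 2 applied to $\Delta/2$. In the second case the left side equals $\mathrm P(N(c_k)\ge k)=\alpha$, because $N$ is integer valued. Lemma 3(ii), with $k-50\lambda^2\Delta$ in place of $k$, now gives
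$$\mathrm P\big(N(y_0)\ge k+D(c_k)-40\lambda^2\Delta\big)\le35\alpha .\tag{3}$$

As $k$ varies, the events in (3) are upper tail events of the single variable $N(y_0)$. They are nested, so their union also has probability at most $35\alpha$. On the event of Lemma 3(i), $N(c_k)\ge k$ implies the event in (3). All ranks in the window therefore contribute at most $39\alpha$ together.

The interval $[2-\lambda,\lambda-2]$ contains every $c_k$ and is covered by at most $2\lambda/\delta=8M^2\lambda^7$ windows. Summing over them proves the theorem. ∎

## Proof of Theorem 2

(i) The argument uses dilation, in the spirit of Kane (2011). Put $L=\log(2/\alpha)$. If $L\ge p$, the union bound suffices. Otherwise put $t=1/(4\sqrt{pL})$. For $|r-1|\le t$, the log likelihood ratio of $rg$ against $g$, evaluated at $rg$, is
$$\tfrac12(r^2-1)(|g|^2-p)+p\big(\tfrac12(r^2-1)-\log r\big).$$
The standard chi-square tail bound gives $\big||g|^2-p\big|\le2\sqrt{pL}+2L\le4\sqrt{pL}$ with probability at least $1-\alpha$. The display is then at most $C$. Hence $\mathrm P(rg\in A)\le C\,\mathrm P(g\in A)+\alpha$ for Borel sets $A$.

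Cut the line at the points $\pm(\alpha/p)(1+t)^i$, $i\ge0$. At most $Ct^{-1}\log(p/\alpha)$ cells meet $[-\lambda,\lambda]$. Consider a cell $(y,y']$ containing some $c_k$, and take the smallest such $k$. The exceedance events of all ranks in this cell are contained in $\{k\text{-max}(X)>y\}$.

For a noncentral cell, this event has probability at most $C\alpha$, by dilation with $r=c_k/y$. For the central cell, its probability is at most $\alpha+\mathrm P(\min_j|X_j|\le\alpha/p)\le2\alpha$. Summing over cells proves (i).

(ii) Let $m=\lfloor p/2\rfloor$ and $\sigma=\sqrt{1-\eta^2}$. Let $Z,Z_1,\dots,Z_m$ be independent standard Gaussians. Let $X$ consist of $p-m$ copies of $Z$ and the $m$ variables $\sigma Z_i-\eta Z$. Put $\psi(y,z)=1-\Phi((y+\eta z)/\sigma)$. For $1\le r\le m$ and $k=p-m+r$, the event $N(y)\ge k$ requires $Z>y$, so
$$\mathrm P(k\text{-max}(X)>y)=\int_0^\infty\phi(y+x)\,\mathrm P\big(\mathrm{Bin}(m,\psi(y,y+x))\ge r\big)\,dx.\tag{4}$$

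Choose $K$ with $\mathrm P(|Z|>K)+K^{-2}\le\eta$. There is $b=b(\eta)>0$ such that $\psi(y,y)-\psi(y,y+x)\ge b\min(x,1)$ for $|y|\le K$ and $x\ge0$. Suppose that
$$|y|\le K,\qquad r\ge m\psi(y,y)-K\sqrt m.\tag{5}$$
By Hoeffding's inequality, the binomial probability in (4) is at most $\exp\{-2(b\sqrt m\min(x,1)-K)_+^2\}$. So (4) is at most $C'_\eta/\sqrt p$.

Take $C_\eta>C'_\eta$ large enough that $p>4C_\eta^2$ and (5) force $r\ge1$. Under (5), the probability (4) is then less than $\alpha$. It is continuous in $y$, so $c_k<y$.

Finally, take $y=Z$ and let $r$ be the number of variables $\sigma Z_i-\eta Z$ that exceed $Z$. Given $Z$, this number is $\mathrm{Bin}(m,\psi(Z,Z))$. By Chebyshev's inequality, (5) holds with probability at least $1-\eta$. When it holds, $k\text{-max}(X)=Z>c_k$ for $k=p-m+r$. ∎

## Proof of Theorem 3

Assume $\alpha<1/100$, since otherwise there is nothing to prove. The first step is that, for $y\ge1$ and $k>0$,
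$$\mathrm P(N(y)\ge100k)\le100\,\mathrm P(N(y+1/y)\ge k).\tag{6}$$
Its proof combines Gaussian resampling, as used by Ding, Eldan and Zhai (2015), with an average over the largest components, as in Kozbur's (2021) randomized order statistic.

Let $X'$ be an independent copy of $X$. Then $\tilde X=\sqrt{1-y^{-2}}\,X+y^{-1}X'$ has the law of $X$. If $X_j>y$ and $X'_j>2$, then $\tilde X_j>y+1/y$. Given $X$, consider the fraction of the indices with $X_j>y$ that also have $X'_j>2$. Its mean is $1-\Phi(2)>0.02$, so it is at least $0.01$ with probability at least $0.01$. This proves (6).

An interval of the form $[k,100k]$ contains at most $C/\varepsilon$ of the $k_i$. Since $\mathrm EN(1)>0.02p$, the same averaging gives $\mathrm P(N(1)\ge p/100)>\alpha$. All ranks with $c_{k_i}<1$ thus lie in $[p/100,p]$, and they contribute at most $C\alpha/\varepsilon$.

Group the remaining ranks by the interval $[y_r,y_{r+1})$ containing $c_{k_i}$, where $y_r=\sqrt{2r+1}$ and $0\le r\le\lambda^2$. Note that $y_{r+1}\le y_r+1/y_r$. Let $k$ be the smallest rank in a group. The ranks below $100k$ contribute at most $C\alpha/\varepsilon$. An exceedance at any other rank of the group implies $N(y_r)\ge100k$, which by (6) has probability at most $100\alpha$. Sum over $r$. ∎

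## Discussion of applications to multiple testing problems

The setting is that of Kozbur (2021). The data $U_1,\dots,U_n$ are independent $\mathsf N(\mu,\Sigma)$ vectors, and $\Sigma$ is unknown apart from its unit diagonal. The hypotheses $H_{0j}:\mu_j\le0$ are tested with $T=n^{-1/2}\sum_iU_i$. Let $I$ be the set of true nulls. Let $T^*$ be the centered empirical bootstrap version of $T$, and let $\hat c_K(k)$ be the bootstrap $1-\alpha$ quantile of $k\text{-max}(T^*_j:j\in K)$.

For each $k$, Algorithm 2.1 of Romano and Wolf (2007) starts from $\mathcal R=\emptyset$. It repeatedly adds to $\mathcal R$ every $j$ for which $T_j$ exceeds
$$d_k(\mathcal R)=\max\{\hat c_{\mathcal R^c\cup B}(k):B\subseteq\mathcal R,\ |B|=\min(k-1,|\mathcal R|)\},$$
until nothing more can be added. Call the result $\mathcal R_k$. Given $\gamma\in(0,1)$, their Algorithm 4.1 reports $\mathcal R_k$ for the first $k$ with $|\mathcal R_k|<k/\gamma-1$, taken to be $p$ if there is none. The false discovery proportion, $\mathsf{FDP}$, is the fraction of true nulls in the reported set, with $0/0=0$.

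The procedure aims at $\mathrm P(\mathsf{FDP}>\gamma)\le\alpha$, but its rationale treats the final $k$ as nonrandom. Its known finite-sample guarantee assumes that true null statistics are independent of the others (Delattre and Roquain, 2015; Hemerik, 2025). Delattre and Roquain found numerically that the nominal level can be exceeded even under positive equicorrelation, and they proposed modified critical values. The simultaneous correction of Genovese and Wasserman (2006) divides $\alpha$ by $p$. Theorems 1 and 3 give bounds for the unmodified procedure, with no restriction on the dependence between true and false nulls.

**COROLLARY 1.** *In this setting, let $n\ge2$ and $\alpha\in(0,1/2)$, and compute $\lambda$ from $X\sim\mathsf N(0,\Sigma)$.*

*(i) If $\Sigma_{jl}\ge0$ for all $j,l\in I$, then*
$$\mathrm P(\mathsf{FDP}>\gamma)\le\mathrm P\big(|\mathcal R_k\cap I|\ge k\text{ for some }k\big)\le C\alpha\lambda^7+pe^{-n\alpha/8}.$$

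*(ii) For arbitrary $\Sigma$ and $\varepsilon\in(0,1]$,*
$$\mathrm P(\mathsf{FDP}>(1+\varepsilon)\gamma)\le C\alpha\lambda^2/\varepsilon+pe^{-n\alpha/8}.$$

For a target level $\alpha_0<1/2$, take $\alpha=\alpha_0/(C\log(p/\alpha_0))^{7/2}$ with $C$ large. Under the assumption of (i), this gives $\mathrm P(\mathsf{FDP}>\gamma)\le\alpha_0$ once $n\ge8\alpha^{-1}\log(2p/\alpha_0)$. The middle event in (i) does not involve $\gamma$, so $\gamma$ or $k$ may be chosen after seeing the data.

*Proof.* Put $X=T-\sqrt n\mu$. In this proof, $c_k(\cdot)$ refers to the subvector $X_I$.

*Bootstrap quantiles.* Let $W$ be the vector of multinomial resampling counts. When $W\ne\mathbf 1$, write $T^*=\rho G_w$, where
$$\rho=n^{-1/2}|W-\mathbf 1|,\qquad w=\frac{W-\mathbf 1}{|W-\mathbf 1|},\qquad G_w=\sum_iw_i(U_i-\mu).$$
The events $\{\rho\ge1\}$ and $\{0<\rho\le1\}$ have positive probability for each $n\ge2$. Both probabilities tend to $1/2$, by the central limit theorem for the Pearson statistic $n\rho^2$ (Morris, 1975). So both are at least an absolute constant $b_0\in(0,1)$. Put $\beta=2\alpha/b_0$, and assume $\beta<1/2$, since otherwise the upper bounds are trivial.

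Fix $k\le|I|$. Condition $W$ on the first event if $c_k(\beta)\ge0$, and on the second otherwise. Then $k\text{-max}((G_w)_I)>c_k(\beta)$ implies $k\text{-max}(T^*_I)>c_k(\beta)$. Let $q_w$ be the conditional probabilities of the finitely many values of $w$, and put
$$Q=\sum_wq_w1\{k\text{-max}((G_w)_I)>c_k(\beta)\}.$$

The coordinates of $w$ are exchangeable and sum to zero, so $\sum_wq_www^\top\preceq\mathrm{Id}/(n-1)$. Equivalently, the Gram matrix of the vectors $w$ is at most $\mathrm{diag}(1/((n-1)q_w))$. Write each $U_i-\mu$ as $\Sigma^{1/2}$ times a standard Gaussian vector. Each indicator in $Q$ has mean $\beta$, so (F3) gives
$$\mathrm Ee^{-(n-1)Q}\le\big(1-(1-e^{-1})\beta\big)^{n-1}.$$
Hence $\mathrm P(Q\le\beta/2)\le e^{-(n-1)\beta/8}\le e^{-n\alpha/8}$. If $Q>\beta/2$, the bootstrap probability of $k\text{-max}(T^*_I)>c_k(\beta)$ exceeds $\alpha$. Except with probability $pe^{-n\alpha/8}$, therefore,
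$$\hat c_I(k)\ge c_k(\beta)\quad\text{for all }k\le|I|.\tag{7}$$

*The step-down sets.* The threshold $d_k(\mathcal R)$ is nonincreasing in $\mathcal R$. It is also nonincreasing in $k$, because the $(k+1)$-max over a set is at most the $k$-max over that set with one element removed. Induction over the iterations gives $\mathcal R_k\subseteq\mathcal R_{k+1}$.

Suppose $|\mathcal R_k\cap I|\ge k$. As in Theorem 2.1 of Romano and Wolf (2007), consider the last iterate $\mathcal R$ with fewer than $k$ true nulls. Choosing $B\supseteq\mathcal R\cap I$ shows that $d_k(\mathcal R)\ge\hat c_I(k)$, and at least $k$ true null statistics exceed $d_k(\mathcal R)$. Since $T_j\le X_j$ on $I$, under (7)
$$|\mathcal R_k\cap I|\ge k\quad\Longrightarrow\quad k\text{-max}(X_I)>c_k(\beta).\tag{8}$$
Theorem 1, applied to $X_I$ at level $\beta$, gives the second inequality in (i).

*The false discovery proportion.* Let $k$ be the first rank at which the reported set is attained, and let $V=|\mathcal R_k\cap I|$. If $k\ge2$, then $|\mathcal R_k|\ge|\mathcal R_{k-1}|+1\ge(k-1)/\gamma$. Thus, for every $k\ge1$, $\mathsf{FDP}>\gamma$ implies $V\ge k$. This completes (i).

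Similarly, $\mathsf{FDP}>(1+\varepsilon)\gamma$ implies $V\ge\lfloor(1+\varepsilon)(k-1)\rfloor+1$. Define $k_1=1$ and $k_{i+1}=\lfloor(1+\varepsilon)k_i\rfloor+1$. The first $k_i\ge k$ then satisfies $k_i\le V\le|\mathcal R_{k_i}\cap I|$. Part (ii) follows from (8) and Theorem 3. ∎

## Additional remarks

Applying Theorem 1 to both $X$ and $-X$ turns pointwise quantile intervals into a simultaneous band for all order statistics of a nonnegatively correlated Gaussian vector. Its noncoverage probability is at most $C\alpha\lambda^7$.

Several questions remain. The best exponent of $\lambda$ in Theorem 1 lies between 2 and 7. The constant obtained here is very large, so Corollary 1 identifies the order of a sufficient correction and is not a numerical prescription. Theorem 2(ii) concerns the order statistics themselves, and does not show that the Romano–Wolf procedure needs a correction of order $\sqrt p$.

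For the order statistics of $|X_1|,\dots,|X_p|$, Theorems 2(i) and 3 apply through the vector $(X,-X)$, but Theorem 1 does not. The example behind Theorem 2(ii) relies on a group of components whose exceedance count falls as $|Z|$ grows along a half-line. This has no evident two-sided counterpart. Whether a polylogarithmic bound holds for absolute values under arbitrary correlation is left open.

## References

Berk, R. H. and Jones, D. H. (1979). Goodness-of-fit test statistics that dominate the Kolmogorov statistics. *Z. Wahrsch. Verw. Gebiete*, 47:47–59.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.*, 48:1281–1303.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689.

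Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 162:47–70.

Cortes, C. and Vapnik, V. (1995). Support-vector networks. *Machine Learning*, 20:273–297.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.*, 23:143–155.

Delattre, S. and Roquain, E. (2015). New procedures controlling the false discovery proportion via Romano–Wolf's heuristic. *Ann. Statist.*, 43:1141–1177.

Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43:3468–3493.

Ding, Y., Li, Q., Shi, Y., Sun, L. and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.

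Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. *J. Amer. Statist. Assoc.*, 101:1408–1417.

Hemerik, J. (2025). Resampling-based multi-resolution false discovery exceedance control. arXiv:2509.02376.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 20:389–412.

Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv preprint.

Morris, C. (1975). Central limit theorems for multinomial sums. *Ann. Statist.*, 3:165–188.

Moscovich, A., Nadler, B. and Spiegelman, C. (2016). On the exact Berk–Jones statistics and their $p$-value calculation. *Electron. J. Stat.*, 10:2329–2354.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 169–187. Springer.

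Qin, M., Yao, P., Zhao, M. and Zhou, H. (2026). Fooling thresholds of halfspaces. arXiv:2609.21329.

Romano, J. P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. *Ann. Statist.*, 35:1378–1408.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Comput. Complexity*, 16:180–209.

Song, F. and Feng, L. (2026). High dimensional bootstrap and asymptotic expansion for the $k$-th largest coordinate. arXiv:2604.04785.
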